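# Cascading Bandits with Varying Recommendation Frequency: An FPTAS for Two Frequency Changes and Strong NP-Hardness for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who skips a message may abandon a campaign, with a probability that depends on how soon the next message follows. When the frequency is constant, an index orders the best messages. We study campaigns whose frequency varies, and find the number of changes at which accurate optimization becomes intractable. With two frequency changes, finding the best message sequence is NP-hard but admits a fully polynomial-time approximation scheme (FPTAS). With three, it is strongly NP-hard and has no FPTAS unless P = NP. Our algorithm covers every unimodal abandonment curve in time quasi-polynomial in the number of messages and the inverse accuracy. It is also an FPTAS for choosing sending times and content together, when retention depends only on the gap between messages. This yields a polynomial-time learning algorithm with $\tilde O(\sqrt T)$ regret against the best timed campaign, provided that clicks, skips and abandonments are reported within a known delay.

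## 1 Introduction

Marketing campaigns rarely keep one pace. A platform may send a burst of messages around a promotion, pause, and then resume. Wang, Cao, Zhang and Qi [1] brought frequency into cascading bandits by letting it determine the probability that a user stays after a skip. Each of their campaigns has a single frequency. The optimal messages are then sorted by a characteristic parameter, and a dynamic program selects them.

Once the frequency varies, the characteristic parameter varies with it, and no fixed order is available. Two questions follow. For which frequency schedules can the content still be optimized? Can the schedule itself be optimized and learned?

Our main contribution is a threshold for the first question. There are $N$ messages, of which at most $M$ are sent.

| Staying probabilities | Exact optimization | $(1-\varepsilon)$-approximation |
|---|---|---|
| Monotone, including one change | Polynomial if $M=N$ | FPTAS |
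| Two changes | NP-hard | FPTAS |
| Unimodal | NP-hard | Time $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ |
| Three changes | Strongly NP-hard | No FPTAS unless P = NP |

Both sides of the threshold come from the same geometry. We split an optimal sequence along curves that spiral around the turning point of the abandonment rate. For a unimodal rate, each turn of the spiral doubles one of two potentials, so the curves have short descriptions. Three changes permit polynomially many turns, which is enough to encode a planar graph.

For the second question, we give an FPTAS over all message sequences and all choices of gaps from a finite menu, subject to a deadline. The retention probability may be any function of the gap. We then use this scheme for learning with delayed feedback.

**Related work.** Cascading bandits were introduced in [2, 3], and their minimax regret was determined up to logarithms in [4]. Cao and Sun [5] and Wang et al. [1] study abandonment under marketing fatigue.

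Our problem with a given schedule is an instance of the cascade model with position-dependent multipliers of Kempe and Mahdian [6]. They gave a $(1/4-\varepsilon)$-approximation and a scheme that is quasi-polynomial for fixed $\varepsilon$, and they left NP-hardness open. Farina and Gatti [7] record hardness as a common conjecture. In product ranking, Chen, Li and Yang [8] obtained the ratio $1/e$ for increasing abandonment rates, and Brubach et al. [9] obtained $1/2$ in general. Theorem 3.3 proves the conjectured hardness with only two changes.

We borrow several techniques:

- Theorem 2.1 resembles local-to-global precedence rules in scheduling [10].
- Splitting a sequence at an extreme item goes back to Lawler [11].
- Our decomposition uses fundamental-cycle separators [12] and the idea of enumerating separators of an unknown optimum [13].
- The last step of our strong hardness proof is the standard spin encoding of planar independent set [14].
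- The learning analysis uses the variance-aware method of [4].

## 2 Problem formulation

### 2.1 Model setup

Message $i$ has attraction probability $v_i$ and reward $R_i\in[0,1]$. Write $a_i=v_iR_i$ and $c_i=1-v_i$. The agent sends distinct messages $S=(S_1,\dots,S_m)$, where $m\le M\le N$. A click earns the reward and ends the campaign. After skipping the $k$th message, the user stays with probability $q_k$. The examine probabilities and the expected payoff are
$$w_k=\prod_{j<k}c_{S_j}q_j,\qquad U(S)=\sum_{k=1}^m w_ka_{S_k}.$$
All inputs are rational. Our optimization algorithms also allow $c_i\in[0,1]$ unrelated to $a_i$, as in [6].

With a **given schedule**, $q_1,\dots,q_{M-1}$ are inputs. A *change* is an index $k$ with $q_k\ne q_{k+1}$. The schedule is *unimodal* if it weakly rises and then weakly falls, or the reverse. Every schedule with at most two changes is unimodal.

With **free timing**, the input lists $H$ integer gap lengths $g$, their staying probabilities $q(g)$, and a re-targeting window $D$. A *plan* consists of $S$ and gaps $g_1,\dots,g_{m-1}$ of total length at most $D$. Then $q_k=q(g_k)$. Equal gaps give a constant-frequency campaign.

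### 2.2 Order of the optimal sequence

Define the characteristic parameter $\gamma_i(q)=a_i/(1-qc_i)$. The supplement of [1] prints it with $v_i$ and $q$ interchanged in the denominator. The interchange argument gives the form used here.

**Theorem 2.1.** *Suppose that all $a_i>0$ and all $c_i,q_k\in(0,1)$. If $S$ is optimal and $i<j$, then $\gamma_{S_i}(q)\ge\gamma_{S_j}(q)$ for some $q$ between the smallest and the largest of $q_i,\dots,q_{j-1}$.*

All proofs are in the supplementary material.

## 3 Payoff optimization

### 3.1 Approximation algorithm

The algorithm takes $\varepsilon\in(0,1/2)$ and an integer $K$, whose value comes from Lemma B.5.

**Algorithm 1.**

1. **Round.** Scale so that $\max_i a_i=1$, and let $\eta=1/\lceil50N^2/\varepsilon\rceil$. Move every $a_i$, $c_i$ and staying probability by at most $2\eta$ into $[\eta,1-\eta]$. Round the staying probabilities monotonically to multiples of $\eta$. Choose the $a_i$ so that no two messages share a value of $a$, of $a/c$, or of $\gamma(q)$ for an available $q$.
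2. **List candidate sets.** A *tile* is the intersection of an interval in the order by $a$ or by $a/c$ with an initial or final segment in the order by some available $\gamma(q)$. Let $\mathcal F$ contain all symmetric differences of at most $K$ tiles.
3. **Build tables.** For each length $m\le M$, index tables by $Z\in\mathcal F$ and by sets $I\subseteq\{1,\dots,m\}$ with at most $K$ maximal intervals. An entry fills $I$ with distinct messages of $Z$. With free timing, it also chooses the gap after each position in $I$. Position $m$ has gap zero and staying probability one. Initialize the singletons $Z$. In order of increasing $|Z|$, combine entries over all splits $Z=Z_1\sqcup Z_2$, $I=I_1\sqcup I_2$.
4. **Trim each table as it is built.** Each maximal interval maps a continuation payoff $z$ to $A+Bz$. Group entries by rounding all their $A$ and $B$ down to powers of $1+\delta$, where $\delta=\varepsilon/(4KN)$. In each group keep one entry, of least total gap length if timing is free.
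5. Return the best complete feasible entry.

**Theorem 3.1.** *Consider a given unimodal schedule with $s$ distinct values. Put $J=\min\{s,\log_2(N/\varepsilon)\}$, or $J=1$ if the schedule is monotone. With $K=O(J)$, Algorithm 1 earns at least $1-\varepsilon$ times the optimum. Its running time is $(N/\varepsilon)^{O(J)}$ times a polynomial in the input length. In particular, it is an FPTAS for schedules with at most two changes.*

**Theorem 3.2.** *With an absolute constant $K$, Algorithm 1 is an FPTAS for free timing, for every menu of gaps and every function $q(g)$.*

### 3.2 Limits of optimization

**Theorem 3.3.** *The following hold for given schedules, even when $M=N$.*

*(a) Maximizing $U$ is NP-hard with two changes.*

*(b) With three changes, maximizing $U$ is strongly NP-hard, and approximation within a factor $1-N^{-C}$ is NP-hard for some constant $C$. This holds even if the staying probability increases only once.*

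For $M=N$, the next statement shows that part (a) uses the fewest possible changes unless P = NP.

**Proposition 3.4.** *If the schedule is monotone and $M=N$, an optimal sequence can be found in polynomial time.*

## 4 Online learning

Consider free timing with known rewards and unknown $v_i$ and $q(g)$. One user arrives per period and receives a plan on arrival. Her clicks, skips and abandonment decisions are reported with delay at most a known $\tau_{\max}$. The regret $\mathrm{Reg}(T)$ is the expected loss over $T$ users relative to the optimal plan. Let $n=N+H$ and $\Gamma=\log(2nMT^2)$.

**Algorithm 2.** For user $r$, use only the users who arrived before time $r-D-\tau_{\max}$. Consider each parameter $\theta$, either a $v_i$ or a $1-q(g)$. If it has $j$ observations with mean $\hat\theta$, give it the radius $4(\sqrt{\hat\theta\Gamma/j}+\Gamma/j)$. If $j=0$, use mean zero and radius one. Add the radius to attraction estimates, subtract it from abandonment estimates, and clip to $[0,1]$. Apply Algorithm 1 with $\varepsilon=1/(3T)$.

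**Theorem 4.1.** *Algorithm 2 runs in time polynomial in $T$ and the input length, and*
$$\mathrm{Reg}(T)=O\big(\Gamma\sqrt{nT}+n\Gamma^2+nM(D+\tau_{\max}+1)\big).$$

The case $M=1$ is an $N$-armed bandit, so the leading term is optimal up to logarithms when $H=O(N)$. The benchmark is stronger than the constant-frequency benchmark of [1], but the delay term is larger.

**Corollary 4.2.** *Unless NP = RP, no learner running in time polynomial in $N$ and $T$ has regret $\mathrm{poly}(N)\,T^{1-\alpha}$, for a fixed $\alpha>0$, on all given schedules with three changes. This holds even without delay.*

## 5 Conclusion

Unless P = NP, two is the largest number of prescribed frequency changes that always permits an FPTAS. An agent that controls the timing avoids this barrier, because some optimal plan has nonincreasing staying probabilities.

The exponents in our running times are large. We do not know whether all unimodal schedules admit an FPTAS, or whether nondecreasing schedules with $M<N$ can be solved exactly in polynomial time.

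# Supplementary Material

## A Notations

- $t_r=1/q_r$: the reciprocal staying probability at gap $r$, between positions $r$ and $r+1$
- $L_x(t)=(t-c_x)/a_x$: an affine function of slope $1/a_x$, with $L_x(1/q)=1/(q\gamma_x(q))$
- *listed*: belonging to the sequence under discussion; listed messages are named by their positions $1,\dots,m$
- *higher*, *lower*: having larger or smaller $a$
- *stable*: no reordering of the sequence has larger payoff under the same schedule
- $\omega_r=w_{r+1}a_{r+1}$ and $y_r=L_{r+1}(t_r)$: the weight and level of gap $r$
- $\Delta_{ij}(x)=a_x\sum_{r=i}^{j-1}\omega_r\,(y_r-L_x(t_r))$

Other symbols are local to their subsections.

## B Proofs

### B.1 Exchange inequalities

Optimal sequences are stable. So are their prefixes, since reordering a prefix does not affect later examine probabilities. This subsection needs only that $a,c,q$ are positive.

The *mirror image* of a sequence reverses the messages and the schedule, and replaces $(a,c,q)$ by $(a/c,1/c,1/q)$. This divides every term $w_ka_k$ by $\prod_{k\le m}c_k\prod_{r<m}q_r$, which does not depend on the order. Hence the mirror image of a stable sequence is stable. Its functions are $\tilde L_x(q)=-qL_x(1/q)$.

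**Lemma B.1.** *In a stable sequence, for $i<j\le l$,*
$$\Delta_{il}(i)\ge\max\{0,\Delta_{ij}(j)\}.\tag{1}$$

*Proof.* Suppose that $x$ is examined with probability $w$ and is followed by $x'$ across a gap with staying probability $q$. Interchanging them lowers the payoff by
$$wq\,a_xa_{x'}\big(L_{x'}(1/q)-L_x(1/q)\big).$$
Let $S''$ result from moving message $i$ to position $l$. When it passes message $r+1$, we have $wq=w_{r+1}/c_i$. Summing gives $U(S)-U(S'')=\Delta_{il}(i)/c_i$.

Let $S'$ result from $S''$ by moving message $j$ to position $i$. Returning it past $i+1,\dots,j-1$ gives $U(S')-U(S'')=\Delta_{ij}(j)/c_i$, because the term $r=j-1$ of $\Delta_{ij}(j)$ vanishes. Stability gives $U(S)\ge\max\{U(S''),U(S')\}$. □

**Proof of Theorem 2.1.** We show, for every stable sequence and $i<j$, that
$$L_i(t)\le L_j(t)\quad\text{for some }t\text{ in the convex hull of }t_i,\dots,t_{j-1}.\tag{2}$$
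If $a_i\le a_j$, then (1) gives $\Delta_{ij}(i)/a_i\ge\Delta_{ij}(j)/a_j$. This is (2) at the $\omega$-weighted mean of the $t_r$. If $a_i/c_i\ge a_j/c_j$, apply the same argument to the mirror image. Otherwise $1/a_i<1/a_j$ and $c_i/a_i>c_j/a_j$, so $L_i(t)<L_j(t)$ for all $t>0$. □

Fix a number $\tau$ and put $\ell_x=L_x(\tau)$. With sums over $i\le r<j$, define
$$W_{ij}=\sum\omega_r,\qquad \mu_{ij}=\frac{\sum\omega_ry_r}{W_{ij}},\qquad G_{ij}=\sum\omega_r(t_r-\tau).$$
Then
$$\Delta_{ij}(x)=a_xW_{ij}(\mu_{ij}-\ell_x)-G_{ij}.\tag{3}$$

**Lemma B.2.** *In a stable sequence, let $i<j$ and $\ell_i>\ell_j$.*

*(a) If $a_i<a_j$, then $\mu_{ij}<\ell_j$ and $G_{ij}<0$.*

*(b) If $a_i>a_j$, then $\mu_{ij}>\ell_i$, and $t_r>\tau$ for some $i\le r<j$.*

*Proof.* By (1) and (3), $a_i(\mu_{ij}-\ell_i)\ge a_j(\mu_{ij}-\ell_j)$. This fails if $a_i<a_j$ and $\mu_{ij}\ge\ell_j$. It also fails if $a_i>a_j$ and $\mu_{ij}\le\ell_i$. In case (a), $\Delta_{ij}(i)\ge0$ now gives $G_{ij}<0$. In case (b), $L_i-L_j$ is decreasing and positive at $\tau$, so (2) requires some $t_r>\tau$. □

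### B.2 Structure under a unimodal schedule

Take an optimal sequence of the rounded instance and discard the positions with $w_k<\eta$. What remains is stable. Algorithm 1 finds the best one-message sequence directly, so assume $m\ge2$. Passing to the mirror image if necessary, we have
$$t_1\le\dots\le t_p\ge\dots\ge t_{m-1}$$
for some $p$. In either orientation, $t_r\in[\eta,1/\eta]$, and distinct values differ by at least $\eta$. Up to a common factor, $\omega_r\in[\eta^2,1]$.

Put $\tau_i=t_i$ for $i\le p$ and $\tau_j=t_{j-1}$ for $j>p$. A message $x\ne k$, listed or not, is *early for $k$* if $L_x(\tau_k)<L_k(\tau_k)$. Otherwise it is *late for $k$*. Step 1 excludes equality.

Give each of the $N$ messages its own row, in order of height. We define obstacles and walls as follows.

- An *obstacle* of $i\le p$ is a listed $j>i$ that is higher than $i$ and early for $i$. Let $i^*$ be the first obstacle. The *wall* of $i$ consists of the rows above $i$, up to and including the highest of $i,\dots,i^*-1$. If there is no obstacle, it contains all rows above $i$.
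- An *obstacle* of $j>p$ is a listed $i<j$ that is lower than $j$ and late for $j$. Let $j^*$ be the last obstacle. The *wall* of $j$ consists of the rows below $j$, down to and including the lowest of $j^*+1,\dots,j$. If there is no obstacle, it contains all rows below $j$.

**Lemma B.3.**

*(i) Every obstacle of $i\le p$ is higher than all of $i,\dots,i^*-1$. Every obstacle of $j>p$ is lower than all of $j^*+1,\dots,j$.*

*(ii) A listed message whose row is in the wall of $k$ precedes $k$ exactly when it is early for $k$.*

*(iii) Let $k<k'$, and let both walls contain the row of $x$. If $x$ is early for $k$, then it is early for $k'$.*

*Proof.* (i) Suppose that an obstacle $j$ of $i\le p$ is lower than some $k$ with $i<k<i^*$. Take $\tau=t_i$. Since $k$ is higher than $i$ and is not an obstacle, $\ell_j<\ell_i<\ell_k$. Lemma B.2(b) for $(k,j)$ gives $\mu_{kj}>\ell_k$ and a gap $r\ge k$ with $t_r>\tau$. Unimodality then gives $G_{ik}\ge0$, so $\mu_{ik}\ge\ell_i$ by (1) and (3). Thus the average $\mu_{ij}$ exceeds $\ell_j$, contradicting Lemma B.2(a).

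Next suppose that an obstacle $i$ of $j>p$ is higher than some $k$ with $j^*<k<j$. Take $\tau=t_{j-1}$, so that $\ell_k<\ell_j<\ell_i$. Lemma B.2(b) for $(i,k)$ gives $\mu_{ik}>\ell_k$ and a gap $r<k$ with $t_r>\tau$. Hence $G_{kj}\ge0$. Lemma B.2(a) gives $\mu_{ij}<\ell_i$. By (3),
$$\Delta_{ij}(i)<-G_{ij}\le-G_{ik}<\Delta_{ik}(k),$$
contradicting (1).

(ii) By Lemma B.2(b), a higher message preceding $i\le p$ is early for $i$, and a lower message following $j>p$ is late for $j$. The remaining possible exceptions are obstacles, which (i) places outside the walls.

(iii) Suppose first that $k<k'\le p$. By (2), $L_k(t)\le L_{k'}(t)$ for some $t\in[\tau_k,\tau_{k'}]$. The function $L_x$ has smaller slope than both. It is below $L_k$ at $\tau_k$, hence below $L_{k'}$ at $t$, and hence below $L_{k'}$ at $\tau_{k'}$. If $p<k<k'$, the same argument applies with $L_x$ having the largest slope and $\tau_k\ge t\ge\tau_{k'}$.

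Now let $i\le p<j$, with both walls containing the row of $x$. Suppose that $x$ is early for $i$ and late for $j$.

If $\tau_j\le\tau_i$, any $u$ with $a_u\ge a_x$ that is late for $i$ satisfies $L_u(\tau_j)>L_x(\tau_j)>L_j(\tau_j)$. This is impossible for $u=j$, so $j$ is an obstacle of $i$. Let $u$ be the highest of $i,\dots,i^*-1$. Then $a_u\ge a_x$ and $u$ is late for $i$, hence late for $j$. It precedes $j$, and it is lower than $j$ by (i). So $u$ is an obstacle of $j$ that is not lower than $x$, contradicting (i).

If $\tau_j>\tau_i$, any $u$ with $a_u\le a_x$ that is early for $j$ satisfies $L_u(\tau_i)<L_x(\tau_i)<L_i(\tau_i)$. So $i$ is an obstacle of $j$. The lowest of $j^*+1,\dots,j$ is then an obstacle of $i$ that is not higher than $x$, again contradicting (i). □

Form a grid with these $N$ rows, one column for each position, and one extra column between positions $p$ and $p+1$. Draw the wall of $i\le p$ on the right side of its column and the wall of $j>p$ on the left side of its column. Put each listed message in its own column.

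By (iii), each unlisted message can be put in a cell of its row that lies left of exactly those walls in the row for which it is early. By (ii), listed messages have the same property. Therefore the messages to the left of any piece of a wall, in the rows of that piece, form a tile.

Call the outer boundary of the grid the *frame*. A vertical grid segment is *admissible* if it lies in a wall or in the frame. A horizontal one is *admissible* if the listed messages in its columns are all above it or all below it. Subsegments of admissible segments are admissible.

**Lemma B.4.** *Every grid point is joined to the frame by $O(J)$ admissible segments.*

*Proof.* A point is *at $i\le p$* if it lies on the line of wall $i$ and above message $i$. It is *at $j>p$* if it lies on the line of wall $j$ and below message $j$.

From a point left of the extra column, move left while the next listed message is above us. From a point right of it, move right while the next listed message is below us. One admissible segment takes us to the frame or to a point at some $k$.

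From a point at $i\le p$, climb to the top of its wall if we are below that level. If $i$ has no obstacle, we reach the frame. Otherwise move right while the next column has no listed message above us. We reach the frame or a point at some $j\ge i^*$. From a point at $j>p$, descend and move left in the same way, reaching the frame or a point at some $i\le j^*$.

To justify and count these moves, put $\tau=\tau_k$ for the current $k$. By Lemma B.2(a),
$$\sum\omega_r(t_r-\tau)<0,\tag{4}$$
where the sum is over the gaps between $k$ and $k^*$. So $k^*$ lies on the other side of the peak and $\tau_{k^*}<\tau$. The next point therefore has parameter $\tau'\le\tau_{k^*}<\tau$, and there are at most $s$ moves. For a monotone schedule choose $p\in\{1,m-1\}$. One side then has no obstacles, and there are at most two moves.

For the logarithmic bound, define
$$\Phi(\tau)=\sum_r\omega_r(t_r-\tau)_+,\qquad\Psi(\tau)=\sum_{r:\,t_r\ge\tau}\omega_r.$$
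The gaps in (4) include every gap with $t_r>\tau$, and all of them have $t_r\ge\tau'$. Hence
$$\Phi(\tau)<\big(\Psi(\tau')-\Psi(\tau)\big)(\tau-\tau').$$
Also $\Phi(\tau')\ge\Phi(\tau)+\Psi(\tau)(\tau-\tau')$. Thus each move doubles $\Psi$ or doubles $\Phi$, and neither ever decreases. After the first move, $\Psi\in[\eta^2,N]$ and $\Phi\in[\eta^3,N/\eta]$. There are therefore $O(\log(N/\eta))$ moves. □

**Lemma B.5.** *For some $K=O(J)$, there is a binary tree whose leaves are the $N$ messages and which has the following property. The messages below each node form a symmetric difference of at most $K$ tiles, and the listed ones occupy at most $K$ intervals of positions.*

*Proof.* We grow a forest on the grid points, with the frame points as roots. Proceed in stages that cycle through the four directions. In a stage, consider each unattached point whose segment in that direction to the nearest previously attached point is admissible. Join it to its neighbour in that direction. All intermediate points are attached in the same stage. By Lemma B.4, every point is attached after $O(J)$ stages, and its path to the frame consists of $O(J)$ admissible segments.

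By planar duality, the interior grid edges outside the forest are dual to a spanning tree of the cells. Root this tree. The boundary of the region formed by any subtree consists of one unit edge, initial parts of the forest paths from its endpoints, and possibly part or all of the frame. So it has $O(J)$ segments, each admissible or of unit length.

A cell lies in the region exactly when an odd number of vertical boundary segments lie to its right. Each such segment contributes a tile, since the empty set and singletons are also tiles. The messages in the region therefore form a symmetric difference of $O(J)$ tiles.

Equally, a cell lies in the region exactly when an odd number of horizontal boundary segments lie below it. Among listed messages, each such segment contributes an interval of positions or nothing. This gives $O(J)$ intervals.

Each cell has at most four children and holds at most one message. Merging these one at a time makes the tree binary and multiplies the bounds by at most five. Finally, remove empty branches and suppress nodes with one child. □

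### B.3 Algorithmic guarantees

**Proof of Theorem 3.1.** We may assume some $a_i>0$, so that the scaled optimum is at least one. Step 1 can be carried out one $a_i$ at a time, because each earlier message forbids only polynomially many values. It changes every payoff by at most $4N^2\eta$. Discarding the positions with $w_k<\eta$ loses at most $N\eta$. The total loss from these operations is less than $\varepsilon/2$.

Follow the tree of Lemma B.5 for the resulting reference sequence. We claim that the table at each node has an entry with these two properties:

- Its total gap length is at most that of the reference on the same positions.
- On its $h$th maximal interval, both $A$ and $B$ are at least $(1+\delta)^{-e_h}$ times the reference values. Here $e_h\ge0$, and $\sum_he_h$ is at most $K$ times the number of nodes in the subtree.

Indeed, concatenation sends $(A,B)$ and $(A',B')$ to $(A+BA',BB')$, so the exponents add. Trimming adds at most one per interval and does not increase the total gap length. The claim follows by induction.

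The tree has fewer than $2N$ nodes. At the root we retain a fraction $(1+\delta)^{-2KN}\ge1-\varepsilon/2$ of the payoff. Every entry uses distinct messages, because $Z_1$ and $Z_2$ are disjoint.

There are polynomially many tiles. All $A$ and $B$ lie in $[\eta^{2N},N]$, so each has $(N/\varepsilon)^{O(1)}$ rounded values. The numbers of tables, entries and combinations are thus $(N/\varepsilon)^{O(K)}$. □

**Proof of Theorem 3.2.** Take an optimal plan of the rounded instance. Rearrange its gaps so that their staying probabilities are nonincreasing. This preserves the total length and does not decrease any $w_k$. The plan is still optimal, so its sequence is stable under a monotone schedule. Lemma B.5 applies with $J=1$. The preceding proof preserves the deadline and uses $(NH/\varepsilon)^{O(1)}$ table operations. □

**Proof of Proposition 3.4.** Apply the rounding of Step 1 with $\eta$ exponentially small in a polynomial of the input length. Every optimum of the rounded instance is then optimal for the original, and it uses all messages. After mirroring if necessary, $t$ is nondecreasing. Put $\tau_k=t_{\min(k,N-1)}$. By Lemma B.2, a message higher than $k$ precedes $k$ exactly when it is early for $k$.

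Split the sequence recursively at its lowest message. Each resulting block has at most two bordering messages. It consists exactly of the messages that are higher than its borders, late for the left border and early for the right border. The borders and their positions therefore give $O(N^4)$ candidate blocks.

The coefficient $B$ of a block does not depend on its internal order, so it suffices to maximize $A$. Try each position for the lowest message. Check that the two smaller candidate blocks partition the remaining messages and have the required sizes, and combine their best orders. This takes polynomial time. □

### B.4 Hardness

We first reduce from an assignment problem with a quadratic tie-breaker. Give position $k$ a point $P_k=(k,d_k)$, and give message $u$ a vector $f_u\in\mathbb Q^2$. For an ordering $S$, let $k(u)$ be the position of $u$, and put
$$F(S)=\sum_u\langle f_u,P_{k(u)}\rangle,\qquad E(S)=-\tfrac12\sum_{k(u)<k(u')}\det(f_u,f_{u'}).$$

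**Lemma B.6.** *Let $h_u$ be rational numbers. Let $Q\ge N$ bound the absolute values of all $d_k$, all $h_u$ and all coordinates of the $f_u$. For an absolute constant $C$ and any rational $0<\epsilon<Q^{-C}$, we can compute a cascade instance in which*
$$U(S)=U_0-\tfrac12\epsilon^7\Big[F(S)+\epsilon E(S)+\epsilon\sum_uh_uk(u)+O(Q^C\epsilon^2)\Big].$$
*Here $U_0$ is computable and independent of the ordering $S$, and $q_k$ is a decreasing affine function of $d_{k+1}-d_k$.*

*Proof.* Add $(2Q+1)k$ to $d_k$, and subtract $2Q+1$ times the second coordinate of $f_u$ from its first. This preserves $F$ and $E$ and makes $d_{k+1}-d_k\ge1$. Shift $d$ to vanish at the first position.

Write $f_u+(\epsilon h_u,0)=(-p_u,b_u)$, put $\eta=\epsilon^3$, and set
$$v_u=\eta(1+\epsilon p_u),\qquad v_uR_u=\tfrac\eta2(1+\epsilon b_u),\qquad q_k=1-\eta(d_{k+1}-d_k-1).$$
These are valid parameters. Expanding the examine probabilities gives
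$$U=\frac\eta2\sum_u(1+\epsilon b_u)\Big[1-\eta d_{k(u)}-\eta\epsilon\sum_{k(u')<k(u)}p_{u'}+O(Q^{O(1)}\eta^2)\Big].$$
Apart from the error, the part that depends on the order is $-\eta^2\epsilon/2$ times
$$\sum_u\big(b_ud_{k(u)}-p_uk(u)\big)+\epsilon\sum_{k(u')<k(u)}p_{u'}b_u.$$
The first sum is $F+\epsilon\sum_uh_uk(u)$. The symmetric part of the second sum is constant, and its antisymmetric part is $E+O(Q^{O(1)}\epsilon)$. □

Appending a message never lowers the payoff, so it suffices to consider full orderings. Given prices $\pi_k$, call $u$ *tight* at $k$ if $k$ minimizes $\langle f_u,P_k\rangle+\pi_k$. The excess at any other position is its *slack*. If some ordering makes every message tight, then such orderings are exactly the minimizers of $F$. Every other ordering loses at least the smallest slack.

Both reductions use the following gadget. A *site* has four messages $X^\pm,Z^\pm$ and four positions $k<k+1<k'<k''$. The messages are tight exactly as follows:
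$$X^+:\{k,k'\},\quad X^-:\{k+1,k'\},\quad Z^+:\{k,k''\},\quad Z^-:\{k+1,k''\}.$$
There are two tight arrangements, $(X^+,Z^-,X^-,Z^+)$ and $(Z^+,X^-,X^+,Z^-)$. We give them the spins $s=1$ and $s=-1$.

Treat $k,k+1$ as one location, since their mutual term in $E$ is affine in $s$. A *chord with vector $e$* adds $e$ at its left end and $-e$ at its right end. Relative to its average arrangement, a site consists of two chords starting at this location:

- a chord to $k'$ with vector $s(f_{X^+}-f_{X^-})/2$;
- a chord to $k''$ with vector $-s(f_{Z^+}-f_{Z^-})/2$.

Summing over the four pairs of ends gives the following rule.

> **Crossing rule.** Two chords with distinct ends contribute $-\det(e,e')$ to $E$ if they cross and the one with vector $e$ starts first. They contribute zero if they are nested or disjoint.

On tight orderings, $E$ is a polynomial of degree two in the spins, and this rule gives its quadratic part. Each spin moves a particular message between two fixed positions. We can therefore choose the $h_u$ to cancel the linear part and to add any linear function of the spins.

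**Proof of Theorem 3.3(a).** Take positive integers $\nu_1,\dots,\nu_n$ forming an instance of Partition [15]. Use $N=6n$ positions, with
$$d_k=(2k+1)/4\quad(1\le k\le2n),\qquad d_k=6n+1-k\quad(k>2n).$$
The increments change twice. Define the affine functions $\xi=(2k+1-d)/3$ and $\zeta=d$. Their values $(\xi,\zeta)$ are:

- $(i-\frac14,i-\frac14)$ at position $2i-1$, and $(i+\frac14,i+\frac14)$ at position $2i$, for $i\le n$;
- $(j,4n+1-j)$ at position $2n+j$.

Put $\lambda_i=3(n+1-i)\max_j\nu_j$. Give $X_i^\pm$ the vector $(\lambda_i\pm\nu_i)\nabla\xi$ and $Z_i^\pm$ the vector $(\lambda_i\pm\nu_i)\nabla\zeta$. Add $2n$ filler messages with vector zero.

Let $\psi$ be continuous, with slope $-(\lambda_i+\nu_i)$ on $[i-\frac12,i]$, slope $-(\lambda_i-\nu_i)$ on $[i,i+\frac12]$, and slope zero after $n+\frac12$. It is convex. Use the prices $\psi(z)$, where $z=\min(\xi,\zeta)$.

For $\lambda>0$ we have $\lambda\xi+\psi(z)\ge\lambda z+\psi(z)$, with equality only if $\xi=z$. The same holds for $\zeta$. The right side is minimized exactly on the interval where $\psi$ has slope $-\lambda$. Hence $X_i^\pm,Z_i^\pm$ form a site on the positions $2i-1,\,2i,\,2n+i,\,6n+1-i$. The fillers are tight exactly at the remaining positions. All slacks are at least $1/4$.

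Chords of the same type have parallel vectors. For $i\ne j$, the $X$-chord of $i$ crosses the $Z$-chord of $j$ exactly when $i<j$. Since $\det(\nabla\xi,\nabla\zeta)=2/3$, the quadratic part of $E$ is
$$\frac23\sum_{i<j}\nu_i\nu_js_is_j=\frac13\Big(\sum_i\nu_is_i\Big)^2+\text{const}.$$
Cancel the linear part, and apply Lemma B.6 with a sufficiently small $\epsilon$ of polynomial bit length. An optimal ordering then decides Partition. □

**Proof of Theorem 3.3(b).** We reduce from maximum independent set in planar graphs, which is NP-hard [15]. Here "poly" denotes a polynomial in the size of the graph.

*Step 1: a spin system.* We use the following representation of a planar graph, computable in polynomial time on an integer grid of polynomial size [16]. Vertices are disjoint horizontal segments. Edges are vertical segments with disjoint interiors, which join the segments of their endpoints and meet no other vertex segment.

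Multiply the row coordinates by 2 and the column coordinates by 10. Create weighted *sites*, grouped into *bars*, and *links* as follows.

- A vertex segment $[x_1,x_2]$ becomes a bar with sites of weight 1 in columns $x_1-1$ and $x_2+3$.
- An edge in column $x$ gets a bar in each row strictly between its ends, with sites of weight 1 in columns $x-1$ and $x+3$. Its lowest bar gets an additional site of weight 2 in column $x+1$.
- Consecutive bars along an edge, including the two vertex bars, are joined by a link. The lowest link is in column $x$, and the others are in column $x+2$.

Number the cells row by row, from the bottom, using an even row width $V$ and numbers up to $n\ge V$. A link $l$ joins the cells $l$ and $l+V$, neither of which is a site. Bars occupy disjoint intervals, and we number them $1,2,\dots$ in order. Let $\nu_i$ be the weight of site $i$ and $b(i)$ the number of its bar.

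Give sites spins $s_i$ and links spins $\sigma_l$. Let $I$ be the set of vertices whose first site has spin 1. For a small $\beta=1/\mathrm{poly}$, define
$$\mathcal E=\frac14\sum_b\Big(\sum_{b(i)\ge b}\nu_is_i\Big)^2+\beta\sum_l\sigma_l\Big(\sum_{i>l}\nu_is_i+\sum_{i>l+V}b(i)\nu_is_i\Big)+2\beta\sum_{u\in I}(\deg u-1).\tag{5}$$

Call a bar *balanced* if its sum of $\nu_is_i$ is zero. All bar sums are even. The first term of (5) is therefore zero if all bars are balanced, and at least one otherwise. For small $\beta$, every minimizer balances all bars.

In a balanced bar, the partial sum of $\nu_is_i$ is a free sign. It is constant along the bar, except that it flips at a site of weight 2. Suppose that a link meets the signs $z$ below and $z'$ above, and that its upper bar has number $b$. Its best contribution is $-\beta|z+bz'|=-\beta(b+zz')$.

Each edge has exactly one flip. Its links can thus all have $z=z'$ if its endpoints have opposite signs. Otherwise the best choice violates one link, at cost $2\beta$.

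Let $e(I)$ count the edges inside $I$. The number of edges whose endpoints have equal signs is a constant plus $2e(I)-\sum_{u\in I}\deg u$. So the minimum of (5) over balanced states with a given $I$ is a known constant plus $2\beta(2e(I)-|I|)$. Deleting one endpoint of each edge inside $I$ shows that
$$\min\mathcal E=\text{const}-2\beta\cdot(\text{independence number}).\tag{6}$$

*Step 2: the schedule.* Put
$$\lambda_i=(1+1/n)^{n-i},\qquad\rho=(1+1/n)^V,\qquad\theta=\frac{6\rho}{5+\rho}\in(1,3).$$
Then $\rho\lambda_i=\lambda_{i-V}$. For a large integer $\Lambda=\mathrm{poly}$, use the positions $0,\dots,3\Lambda$, divided into three parts. The table defines $d_k$ and a depth $r$ in each part. It also evaluates
$$\xi=(6k-d)/10,\qquad\zeta=d/2,\qquad\varphi=9\Lambda-3k-d.$$

| Part | $d_k$ | $r$ | $\xi$ | $\zeta$ | $\varphi$ |
|---|---|---|---|---|---|
| I: $k<\Lambda$ | $\theta k$ | $k$ | $\theta r/(2\rho)$ | $\theta r/2$ | $\ge\Lambda$ |
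| II: $\Lambda\le k\le2\Lambda$ | $10\Lambda-4k$ | $k-\Lambda$ | $r$ | $\ge\Lambda$ | $r$ |
| III: $k>2\Lambda$ | $6\Lambda-2k$ | $3\Lambda-k$ | $\ge\Lambda$ | $r$ | $r$ |

The increments of $d$ are $\theta$, then one large value, then $-4$, then $-2$. So $q$ changes three times and increases once.

*Step 3: the messages.* Put $x_i=\frac53\kappa\,b(i)\nu_i$, $z_i=\kappa\nu_i$ and $y=\frac23\kappa\beta$. Here $\kappa=1/\mathrm{poly}$ is small enough that all these numbers are below $1/(100n)$. Create messages with the vectors
$$X_i^\pm:(\rho\lambda_i\pm x_i)\nabla\xi,\qquad Z_i^\pm:(\lambda_i\pm z_i)\nabla\zeta,\qquad Y_l^\pm:(\lambda_l\pm y)\nabla\varphi.$$
Add zero-vector fillers until $N=3\Lambda+1$.

Up to an additive constant, the cost $\langle f_u,P_k\rangle$ of a non-filler message is a positive multiple of $\xi$, $\zeta$ or $\varphi$. It is proportional to the depth in two parts, and it is at least $\Lambda/2$ in the third. Form pairs in each part as follows.

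- Part I has the pairs $\{X_i^+,Z_i^+\}$ and $\{X_i^-,Z_i^-\}$. Their cost slopes lie just above and just below $\theta\lambda_i/2$, respectively.
- Part II has the pairs $\{X_i^\pm\}$, with slopes near $\lambda_{i-V}$, and $\{Y_l^\pm\}$, with slopes near $\lambda_l$.
- Part III has the pairs $\{Z_i^\pm\}$, with slopes near $\lambda_i$, and $\{Y_l^\pm\}$, with slopes near $\lambda_l$.

Within a part, the slope ranges of distinct pairs are $1/\mathrm{poly}$ apart. Assign the pairs to the depths $0,1,\dots$ in decreasing order of slope. Let $\chi_r$ lie midway between the slope ranges at depths $r$ and $r+1$. For the last pair, take $\chi_r$ midway between its range and zero. Give depth $r$ the price $\sum_{r'\ge r}\chi_{r'}$, which is zero at unassigned depths.

In each of its two parts, the cost plus price of a message strictly decreases until its assigned depth and then strictly increases. Every step has size at least $1/\mathrm{poly}$, independently of $\Lambda$.

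The two minima are at most poly, and their positions are at least $\Lambda/2$ apart. We make them equal by changing the first coordinate of the message's vector by at most $\mathrm{poly}/\Lambda$. For large $\Lambda$, this preserves the unique minimum in each of the two parts, and the third part remains more expensive. Each non-filler message is now tight exactly at its two assigned positions. Fillers are tight exactly at the unassigned positions. All slacks are at least $1/\mathrm{poly}$.

The number of nonzero vectors does not depend on $\Lambda$. The adjustment therefore changes $E$ by at most $\mathrm{poly}/\Lambda$, which we make smaller than $\kappa^2\beta/10$.

*Step 4: the energy.* The messages $X_i^\pm,Z_i^\pm$ form a site gadget. The pair $Y_l^\pm$ has two arrangements, and forms a chord from part II to part III with vector $\sigma_ly\nabla\varphi$. Chords of one type have parallel vectors. The other crossings are listed below. Recall that depth runs backwards in part III.

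| Chords | Cross when | Determinant | Contribution |
|---|---|---|---|
| $X_i,Z_j$ | $i<j$ | $\det(\nabla\xi,\nabla\zeta)=\frac3{10}$ | $\frac3{10}x_iz_js_is_j$ |
| $X_i,Y_l$ | $i>l+V$ | $\det(\nabla\xi,\nabla\varphi)=-\frac9{10}$ | $\frac9{10}x_iy\,s_i\sigma_l$ |
| $Z_i,Y_l$ | $i>l$ | $\det(\nabla\zeta,\nabla\varphi)=\frac32$ | $\frac32z_iy\,s_i\sigma_l$ |

The first row sums to $\frac12\kappa^2\sum_{i<j}b(i)\nu_i\nu_js_is_j$. Up to a constant, this is $\kappa^2$ times the first term of (5). The other two rows give $\kappa^2$ times the second term. Choose the $h_u$ to cancel the linear part and to supply $\kappa^2$ times the third term.

All magnitudes are polynomially bounded, so Lemma B.6 applies with $\epsilon=1/\mathrm{poly}$. By (6), an additive $1/\mathrm{poly}$ approximation of $\max U$ determines the independence number. Since $U\le1$, so does a $(1-N^{-C})$-approximation for a suitable $C$.

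Finally, round all parameters to multiples of a sufficiently small inverse polynomial. This preserves the gap and the pattern of changes, and proves strong NP-hardness. □

### B.5 Learning

**Proof of Theorem 4.1.** Call each click decision and each abandonment decision a *trial* of its parameter $\theta$. Number the trials of each parameter in the order of users. By Bernstein's inequality and a union bound, with probability at least $1-1/T$,
$$|\hat\theta-\theta|\le\sqrt{2\theta\Gamma/j}+\Gamma/j$$
for all parameters and all $j\le MT$. When these bounds hold, the estimates are optimistic and have error $O(\sqrt{\theta\Gamma/j}+\Gamma/j)$. Users who arrive while a bound fails contribute $O(1)$ regret in total.

We verify optimism as in [1, Lemma 3.2]. Take an optimal plan with the fewest messages, and let $V_k$ be its payoff conditional on reaching position $k$. For $k<m$, deleting message $k$ and its following gap is feasible. Hence $V_k>V_{k+1}$, which implies $R_{S_k}\ge q_kV_{k+1}$. Backward induction in
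$$V_k=v_{S_k}R_{S_k}+(1-v_{S_k})q_kV_{k+1}$$
shows that raising $v$ and $q$ cannot lower the payoff of this plan.

Now couple the true and optimistic processes under the plan chosen for a user, until their first disagreement. Her regret is at most $1/T$ plus the expected sum of the parameter errors over her actual trials.

Put $B=M(D+\tau_{\max}+1)$. The estimate used for the $j$th trial of a parameter is based on at least $j-B$ trials. Trials with $j\le2B$ contribute at most $2nB$. Every other trial contributes $O(\sqrt{\theta\Gamma/j}+\Gamma/j)$.

A trial ends the campaign with probability $\theta$, and each campaign ends at most once. Thus $\mathbb E\sum_{\text{trials}}\theta\le T$. Also $\sum_{\text{trials}}\Gamma/j=O(n\Gamma^2)$. The Cauchy–Schwarz inequality gives the regret bound, and Theorem 3.2 gives the running time. □

**Proof of Corollary 4.2.** Simulate the learner on an instance from Theorem 3.3(b), and evaluate every sequence that it plays. For a polynomially large $T$, its average regret is below any prescribed inverse polynomial. By Markov's inequality, with probability at least $1/2$ its best sequence is within the gap of the reduction. The payoff of this sequence certifies that a large independent set exists whenever one does, and it never gives a false certificate. Hence NP = RP. □
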